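\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\rm TV}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Propagation of chaos in multipopulation networks of Hodgkin-Huxley and FitzHugh-Nagumo neurons with arbitrarily strong chemical synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
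\maketitle

\section*{Abstract}

We study fully connected networks of $N$ Hodgkin-Huxley or FitzHugh-Nagumo neurons with chemical synapses, on a finite time interval. The propagation of chaos theorem of Baladron, Fasoli, Faugeras and Touboul takes the conductance of each synapse to be of order $1/N$. We remove this scaling. We assume that the initial states are independent with moments of all orders, that no population starts with all its synapses almost surely closed, and that the gating coefficients are smooth and bounded, with voltage derivatives that decay at infinity. We prove that each neuron stays within $C/\sqrt N$ of its mean-field counterpart in every $L^p$, and that the error on smooth observables of $k$ neurons is at most $Ck/N$. For fixed white noise intensities, the constant $C$ does not depend on the maximum conductances. These can be arbitrary nonnegative continuous processes, independent across postsynaptic neurons and identically distributed within each population. When positive conductances are multiplied by a factor $\Lambda\to\infty$, the network converges to an explicit balanced state, whatever the relative speed of $N$ and $\Lambda$. Finally, suppose that the voltage noise is additive and nonzero, and that the conductances are constant and satisfy a nondegeneracy condition. For large $N$ and $\Lambda$, the total variation distance between $k$ trajectories of one population and independent mean-field trajectories is then exactly of order $\min(1,k\Lambda^2/N)$.

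\medskip
\noindent{\bf AMS subject classification:} 60K35, 60H10, 92B20, 82C32.

\medskip
\noindent{\bf Keywords and phrases:} Mean-field limits, propagation of chaos, strong coupling, balanced networks, size of chaos, conductance-based neurons.

\section{Introduction}

A cortical neuron receives thousands of synapses. In the active brain their total conductance can be several times the resting conductance of the cell \cite{DRP}. Nevertheless, neighbouring neurons can be almost uncorrelated \cite{Ecker}. The theory of balanced networks accounts for this with synapses of strength $1/\sqrt N$, whose large excitatory and inhibitory currents cancel each other \cite{VS,Renart}.

The mathematical explanation of asymptotic independence is the propagation of chaos \cite{Sznitman}. Baladron, Fasoli, Faugeras and Touboul \cite{BFFT} formulated it for multipopulation networks of Hodgkin-Huxley and FitzHugh-Nagumo neurons, with an error $C/\sqrt N$ between a neuron and its mean-field limit. Bossy, Faugeras and Talay \cite{BFT} observed that the abstract hypotheses of \cite{BFFT} are too weak, and gave a proof under hypotheses tailored to the neuron models. In both papers a synapse has strength $J/N$ with $J$ fixed. An argument that treats the synaptic current as a Lipschitz perturbation produces a constant at least exponential in $J$. It gives no information when $J$ grows like a power of $N$, as it does in a balanced network.

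We show that, for these models, no bound on $J$ is needed. The reason is that a synaptic conductance which amplifies a fluctuation of the input also damps the membrane potential, by the same factor. Under hypotheses (H1)--(H3) below, on a finite time interval and for fixed white noise intensities, our contributions are the following.
\begin{enumerate}
\item The network is within $C/\sqrt N$ of its mean-field description, the error on smooth observables of $k$ neurons is at most $Ck/N$, and covariances between neurons are at most $C/N$. The constant is the same for all nonnegative conductance processes $J$ (theorem~\ref{thm:main}). The first and the last of these rates are optimal (proposition~\ref{prop:opt}).
\item If $J=\Lambda\hat J$ and every neuron has a positive total conductance, the network converges to a balanced state as $N$ and $\Lambda$ tend to infinity in any manner. For constant conductances this state solves an ordinary differential equation, and we give rates (theorem~\ref{thm:bal}).
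\item With additive, nonzero voltage noise and conductances of size $\Lambda$ in $L^6$, any $k=o(N/\Lambda^2)$ trajectories are asymptotically independent in total variation. For large constant conductances satisfying a nondegeneracy condition, $N/\Lambda^2$ is the exact threshold for the validity of the mean-field description in this distance (theorem~\ref{thm:size}).
\end{enumerate}

Section~\ref{sec:models} presents the models and earlier work. Section~\ref{sec:mf} gives the hypotheses, proves well-posedness and states the main theorem, which is proved in appendix~\ref{app:main}. Section~\ref{sec:strong} is devoted to diverging conductances, with one proof postponed to appendix~\ref{app:size}. Section~\ref{sec:disc} discusses the results and their limits.

\section{Conductance-based models}\label{sec:models}

The models are those of \cite{BFFT}, with the sign of the synaptic current and the normalization of the conductances as in \cite{BFT}. There are $P$ populations. Neuron $i$ belongs to population $\pi(i)$, and population $\gamma$ has $N_\gamma$ neurons. All coefficients may depend on the population. The state of a neuron is $X=(V,q,y)$, where $V$ is the membrane potential, $q$ collects the other intrinsic variables, and $y\in[0,1]$ is the fraction of open channels at its outgoing synapses.

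\subsection{The Hodgkin-Huxley and FitzHugh-Nagumo models}

For a Hodgkin-Huxley neuron of population $\alpha$ we have $q=(n,m,h)\in[0,1]^3$. With unit capacitance, the intrinsic current is
\[
F_\alpha(t,V,q)=I_\alpha(t)-\bar g_Kn^4(V-E_K)-\bar g_{Na}m^3h(V-E_{Na})-\bar g_L(V-E_L).
\]
Each gate $x\in\{n,m,h\}$ of neuron $i$ satisfies
\begin{equation}\label{eq:gate}
dx_t=\mu_x(V_t,x_t)\,dt+\sigma_x(V_t,x_t)\,dW^{i,x}_t,
\end{equation}
where
\[
\mu_x(V,x)=\rho_x(V)(1-x)-\zeta_x(V)x,\qquad \sigma_x(V,x)=\sqrt{\rho_x(V)(1-x)+\zeta_x(V)x}\;\chi(x).
\]
For a FitzHugh-Nagumo neuron, $q=w\in\R$ and
\begin{equation}\label{eq:fhn}
F_\alpha(t,V,w)=V-\frac{V^3}{3}-w+I_\alpha(t),\qquad dw_t=c_\alpha(V_t+a_\alpha-b_\alpha w_t)\,dt .
\end{equation}

\subsection{Synapses and maximum conductances}

In both models the synaptic variable $y$ is one more gate. It satisfies \eqref{eq:gate} with $\rho_y=a_r^\alpha S_\alpha(V)$ and $\zeta_y=a_d^\alpha$, where $S_\alpha$ is a logistic sigmoid and $a_r^\alpha,a_d^\alpha>0$. Let $u^\gamma_t\in[0,1]$ be the synaptic activation coming from population $\gamma$. The potential of neuron $i$ in population $\alpha$ obeys
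\begin{equation}\label{eq:V}
dV_t=\Big[F_\alpha(t,V_t,q_t)-\sum_{\gamma=1}^P J^{i\gamma}_tu^\gamma_t(V_t-E_{\alpha\gamma})\Big]dt
-\sum_{\gamma=1}^P\sigma^J_{\alpha\gamma}u^\gamma_t(V_t-E_{\alpha\gamma})\,dB^{i\gamma}_t+\sigma_\alpha\,dW^i_t .
\end{equation}
The $E_{\alpha\gamma}$ are the reversal potentials, and all the Brownian motions are independent.

Two choices of conductances are considered in \cite{BFFT}. In the simple model, $J^{i\gamma}$ is a nonnegative constant and the fluctuations come from the white noise of intensity $\sigma^J_{\alpha\gamma}$. In the sign-preserving model, that white noise term is absent and $J^{i\gamma}$ is an autonomous Cox-Ingersoll-Ross process. We allow any nonnegative continuous process $J^i=(J^{i\gamma})_\gamma$ that is independent of the Brownian motions in \eqref{eq:gate} and \eqref{eq:V}. This covers both choices.

\subsection{The network and its mean-field description}

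We work on $[0,T]$, on a filtered probability space satisfying the usual conditions. The initial states and the whole paths $J^i$ are $\F_0$-measurable. An \emph{input} is a continuous adapted process $u$ with values in $[0,1]^P$. We write $X^i[u]=(V^i[u],q^i[u],y^i[u])$ for the solution of \eqref{eq:gate}--\eqref{eq:V} with input $u$. For a set $A$ of neurons, put
\[
\Y_A[u]^\gamma_t=\frac1{N_\gamma}\sum_{j\in A,\ \pi(j)=\gamma}y^j_t[u].
\]
The \emph{network equations} are
\begin{equation}\label{eq:net}
X^{i,N}=X^i[u^N],\qquad u^N=\Y_{\{1,\dots,N\}}[u^N],
\end{equation}
and the \emph{mean-field equations} are
\begin{equation}\label{eq:mf}
\bar X^i=X^i[\bar u],\qquad \bar u^\gamma_t=\E\,y^j_t[\bar u]\quad(\pi(j)=\gamma).
\end{equation}
Since $\bar u$ is deterministic, the processes $\bar X^i$ are independent. One synapse from population $\gamma$ onto neuron $i$ has maximum conductance $J^{i\gamma}/N_\gamma$. Thus $J$ of order $1$ is the scaling of \cite{BFFT}, $J$ of order $\sqrt N$ is the balanced scaling, and $J$ of order $N$ means that the synapses are not scaled at all. If $J$ depends on $N$, so does the solution of \eqref{eq:mf}.

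\subsection{Weakly and strongly coupled networks: a short overview}

For a fixed interaction strength, much is known beyond \cite{BFFT,BFT}. Bossy, Fontbona and Olivero \cite{BFO} prove quantitative propagation of chaos for Hodgkin-Huxley networks with channel noise. Colombani and Le Bris \cite{CLB} obtain estimates uniform in time for FitzHugh-Nagumo neurons with sufficiently weak Lipschitz interactions. For general diffusions with smooth coefficients, weak errors of order $1/N$ are established in \cite{CST}. Lacker \cite{Lacker} discovered that the relative entropy of $k$ particles is of order $k^2/N^2$. This has been extended to weighted graphs with bounded row sums \cite{LYZ}, to elliptic nonconstant diffusion coefficients \cite{GGP}, and to nonlinear dependence on the measure \cite{AL}. The constants in these propagation of chaos estimates depend on the size of the interaction.

The strongly coupled regime has mostly been studied by formal and numerical methods \cite{VS,Renart,SHB,ZOR}. In particular, it is a familiar idea that a large conductance ties the potential to an effective reversal potential \cite{SMSW}, and lemma~\ref{lem:shunt} below is a quantitative form of that idea. There are rigorous results on synchronization by strong electrical coupling \cite{BFO,QT20}, and on the hydrodynamic limit of a different class of balanced networks \cite{MV}. The closest work to ours is that of Qui\~ninao and Touboul \cite{QT25}. They conjecture that networks with diverging coupling approach a state in which the inputs cancel, and they explore this in neuron models, including chemically coupled ones. They prove a result of this kind for a one-dimensional mean-field equation, that is, with $N\to\infty$ taken first. Theorem~\ref{thm:bal} establishes this behaviour for the present models in every joint limit.

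Our proofs also borrow the synchronous coupling \cite{Sznitman}, the cavity method of statistical physics \cite{MPV}, the exchangeable pairs of Stein's method, and the expression of the entropy of a few particles through their conditional drift, which is the starting point of \cite{Lacker}.

\section{Mean-field equations for arbitrary conductances}\label{sec:mf}

\subsection{Setting and assumptions}

The following hypotheses are in force throughout.
\begin{itemize}
\item[(H1)] {\bf Regular coefficients.} The currents $I_\alpha$ are bounded and measurable. For each gate, including $y$, we have $\rho_x,\zeta_x\ge0$ and $\chi(0)=\chi(1)=0$. The functions $\mu_x,\sigma_x$ are $C^2$ on $\R\times[0,1]$, and
\[
\sup_{V,x}\,(1+|V|)^a\big(|\partial_V^a\partial_x^b\mu_x|+|\partial_V^a\partial_x^b\sigma_x|\big)<\infty\qquad(a+b\le2).
\]
\item[(H2)] {\bf Independent data.} The pairs $(X^i_0,J^i)$ are independent, with a law that depends only on $\pi(i)$. The processes $J^{i\gamma}$ are continuous and nonnegative. Each $X^i_0$ has moments of all orders.
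\item[(H3)] {\bf Active populations.} For some fixed $\lambda>0$ we have $N_\gamma\ge\lambda N$ for all $\gamma$. Moreover $\bar u^\gamma_0=\E y^j_0>0$ for $\pi(j)=\gamma$.
\end{itemize}
With the function $\chi$ of \cite{BFFT}, which vanishes to infinite order at $0$ and $1$, hypothesis (H1) holds for the gate $y$. It holds for $n,m,h$ if the rates are smooth, positive, and constant beyond some physiological range of potentials.

\emph{The constants $C$ and $c$ may depend on $T$, $P$, $\lambda$, the exponents involved, the laws of the initial states, and the coefficients of \eqref{eq:gate}--\eqref{eq:V} other than $J$. They do not depend on $N$, on the inputs, on the chosen neurons, or on $J$.}

We write $\|\cdot\|_p$ for the $L^p(\PP)$ norm, with $2\le p<\infty$. We put $|f|_t=\sup_{s\le t}|f_s|$ and $\|f\|_{p,t}=\|\,|f|_t\|_p$. Finally, let
\[
c_0=\tfrac12\min_\gamma e^{-a_d^\gamma T}\bar u^\gamma_0>0,\qquad \U=C([0,T];[c_0,1]^P),\qquad
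\B(u)=\Big\{\min_{t\le T,\,\gamma}u^\gamma_t<c_0\Big\}.
\]
The elements of $\U$ are regarded as deterministic inputs.

\subsection{Well-posedness and convergence of the network}

\begin{theorem}\label{thm:wp}
Under (H1)--(H3), the network equations \eqref{eq:net} and the mean-field equations \eqref{eq:mf} have unique solutions on $[0,T]$, and $\bar u\in\U$.
\end{theorem}

We first prove three lemmas, which carry the uniformity in $J$.

Extend the coefficients by projecting each gate onto $[0,1]$. On each event $\{|J^i|_T\le M\}\in\F_0$ they are locally Lipschitz, so $X^i[u]$ exists and is unique up to an explosion time. A gate cannot leave $[0,1]$, because outside this interval its noise vanishes and its drift does not point outwards. The proof of the first lemma, applied up to the explosion time, shows that no explosion occurs.

\begin{lemma}\label{lem:apriori}
Let $u$ be an input and $K_i=1+|X^i[u]|_T$. Then $\|K_i\|_p\le C$. Moreover, for each $p$ there is a constant $C_p$ such that, for every $r\ge1$,
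\[
\PP\Big(\frac1N\sum_{i=1}^NK_i^p>C_p\Big)\le CN^{-r}.
\]
\end{lemma}

\begin{proof}
Let $R=1+\max|E_{\alpha\gamma}|$ and $\Theta(X)=1+(|V|-R)_+^4+w^4$, omitting $w^4$ for a Hodgkin-Huxley neuron. This $C^2$ function is comparable to $(1+|X|)^4$. The first and second derivatives of $\log\Theta$ are $O((1+|X|)^{-1})$ and $O((1+|X|)^{-2})$. The derivative $\partial_V\log\Theta$ vanishes for $|V|\le R$ and has the sign of $V$ otherwise. Hence the terms containing $J$, and the cubic term, make a nonpositive contribution to It\^o's formula for $\log\Theta$. All other coefficients grow at most linearly. Therefore
\[
\log\Theta(X^i_t)\le\log\Theta(X^i_0)+Ct+M^i_t ,
\]
where the $M^i$ are pairwise orthogonal continuous martingales with $\langle M^i\rangle_T\le C$.

By Knight's theorem \cite[Chapter V, \S1]{RY}, on an extension of the probability space we have $M^i_t=\beta^i_{\langle M^i\rangle_t}$ with independent Brownian motions $\beta^i$. It follows that
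\[
K_i^p\le C(1+|X^i_0|)^{2p}+C\exp\Big(\frac p2\sup_{s\le C}\beta^i_s\Big).
\]
Each of the two terms defines an independent family with bounded moments of all orders. The Marcinkiewicz-Zygmund and Markov inequalities give the second assertion.
\end{proof}

\begin{lemma}\label{lem:shunt}
Let $a\ge0$ be integrable on $[0,t]$, let $|b_s|\le\varepsilon a_s$, and let $H$ be continuous with $H_0=0$. If the real continuous function $\Delta$ satisfies $\Delta_s=\Delta_0+\int_0^s(b_r-a_r\Delta_r)\,dr+H_s$, then
\[
|\Delta_s|\le|\Delta_0|e^{-\int_0^sa}+\varepsilon+2|H|_s\qquad(s\le t).
\]
\end{lemma}

\begin{proof}
Variation of constants gives
\[
\Delta_s-H_s=\Delta_0e^{-\int_0^sa}+\int_0^se^{-\int_r^sa}(b_r-a_rH_r)\,dr,
\]
and $\int_0^sa_re^{-\int_r^sa}\,dr\le1$.
\end{proof}

The Hodgkin-Huxley current is not globally Lipschitz, since it contains products of $V$ with the gates. We remedy this by a change of variable. Let $\ell(V)=R+\sqrt{1+V^2}$ for a Hodgkin-Huxley neuron and $\ell=1$ for a FitzHugh-Nagumo neuron. Put
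\[
Z=\int_0^V\frac{dv}{\ell(v)},\qquad \z=(Z,q,y),\qquad e_\gamma(Z)=\frac{V-E_{\alpha\gamma}}{\ell(V)} .
\]
Let $e_0=0$ in the first case and $e_0(Z)=Z^3/3$ in the second. It\^o's formula gives
\begin{equation}\label{eq:z}
d\z_t=-\Big[e_0(Z_t)+\sum_\gamma J^{\gamma}_tu^\gamma_te_\gamma(Z_t)\Big]\mathbf e\,dt+f(t,\z_t,u_t)\,dt+g(\z_t,u_t)\,d\mathbf W_t .
\end{equation}
Here $\mathbf e$ is the first basis vector, $\mathbf W$ collects the Brownian motions of the neuron, and $f,g$ do not involve $J$. On the convex state space, where the gates lie in $[0,1]$, the following properties hold.
\begin{itemize}
\item[(a)] $e_0'\ge0$ and $e_\gamma'\ge1/\ell(V)$.
\item[(b)] $f$ and $g$ are Lipschitz in $\z$, uniformly in $(t,u)$.
\item[(c)] The first and second derivatives in $(\z,u)$ of $f$, $g$, $e_0$, $u^\gamma e_\gamma$ and $V$ are $O(1+V^2)$.
\end{itemize}
For the FitzHugh-Nagumo model these are immediate. For the Hodgkin-Huxley model, $\partial_Z=\ell\,\partial_V$. Since $\ell-V\ell'\ge R$ and $|\ell'|\le1$, we get $e_\gamma'=(\ell-V\ell'+E_{\alpha\gamma}\ell')/\ell\ge1/\ell$, which is (a). The first component of $f$ is
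\[
\frac{F_\alpha}{\ell}-\frac{\ell'}2\Big(\frac{\sigma_\alpha^2}{\ell^2}+\sum_\gamma(\sigma^J_{\alpha\gamma}u^\gamma e_\gamma)^2\Big).
\]
So all entries of $f$ and $g$ are polynomials, with bounded coefficients, in $u$, the gates, $1/\ell$, $V/\ell$, $\ell'$, $\mu_x$ and $\sigma_x$. These functions and their derivatives of order at most two in $(\z,u)$ are bounded, by direct computation and by (H1). Together with $\partial_ZV=\ell$ and $\partial_Z^2V=\ell\ell'$, this gives (b) and (c).

\begin{lemma}\label{lem:one}
Fix a neuron. Let $u,u'$ be inputs and $K=1+|X[u]|_T+|X[u']|_T$. For $t\le T$,
\begin{align}
\|\z[u]-\z[u']\|_{p,t}&\le C\big\|K^3\big(|u-u'|_t+\one_{\B(u)}\big)\big\|_p,\label{eq:stabz}\\
\|X[u]-X[u']\|_{p,t}&\le C\|u-u'\|_{4p,t}+C\,\PP(\B(u))^{1/(4p)}.\label{eq:stabX}
\end{align}
If $u,u'\in\U$, then also
\begin{equation}\label{eq:second}
\big\|X[u]+X[u']-2X[\tfrac{u+u'}2]\big\|_{p,T}\le C|u-u'|_T^2 .
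\end{equation}
\end{lemma}

\begin{proof}
We begin with a perturbation estimate. Let $\tilde\z$ be a process in the state space, with the same initial value as $\z=\z[u]$ and with $|\tilde\z|_T\in L^p$. Suppose that it satisfies \eqref{eq:z} with the additional terms
\[
\sum_\gamma J^\gamma_s\varrho^\gamma_s\,\mathbf e\,ds+\varrho'_s\,ds+\varrho''_s\,d\mathbf W_s ,
\]
where $|\varrho^\gamma|,|\varrho'|,|\varrho''|$ are bounded on $[0,t]$ by a random variable $\varepsilon$. Let $\tilde K\ge1$ be a random variable bounding the absolute values of both potentials on $[0,T]$. We claim that $\Delta=\tilde\z-\z$ satisfies
\begin{equation}\label{eq:pert}
\|\Delta\|_{p,t}\le C\|\tilde K(\varepsilon+\one_{\B(u)})\|_p .
\end{equation}

Put
\[
H_s=\int_0^s\big(f(r,\tilde\z_r,u_r)-f(r,\z_r,u_r)+\varrho'_r\big)dr+\int_0^s\big(g(\tilde\z_r,u_r)-g(\z_r,u_r)+\varrho''_r\big)d\mathbf W_r .
\]
All components of $\Delta$ except the first coincide with those of $H$. The first component satisfies, path by path, the equation of lemma~\ref{lem:shunt} with
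\[
a_s=\int_0^1\Big(e_0'+\sum_\gamma J^\gamma_su^\gamma_se_\gamma'\Big)\big(Z_s+\vartheta(\tilde Z_s-Z_s)\big)\,d\vartheta,\qquad b_s=\sum_\gamma J^\gamma_s\varrho^\gamma_s .
\]
Outside $\B(u)$, property (a) gives $a_s\ge c\tilde K^{-1}\sum_\gamma J^\gamma_s$. Hence $|b_s|\le C\tilde K\varepsilon\,a_s$, and the size of $J$ has cancelled. On $\B(u)$ we bound the first component by $2\tilde K$, using $|Z|\le|V|$. In both cases
\[
|\Delta|_s\le C\tilde K(\varepsilon+\one_{\B(u)})+3|H|_s\qquad(s\le t).
\]
Property (b) and the Burkholder-Davis-Gundy (BDG) inequality give
\[
\|H\|_{p,s}^2\le C\|\varepsilon\|_p^2+C\int_0^s\|\Delta\|_{p,r}^2\,dr .
\]
Gronwall's lemma proves \eqref{eq:pert}.

Now take $\tilde\z=\z[u']$. By (c) we may choose $\varepsilon=CK^2|u-u'|_t$, which proves \eqref{eq:stabz}. Since $|X[u]-X[u']|_t\le CK|\z[u]-\z[u']|_t$, H\"older's inequality and lemma~\ref{lem:apriori} give \eqref{eq:stabX}.

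For \eqref{eq:second}, apply \eqref{eq:pert} with the input $u^0=(u+u')/2\in\U$ and with $\tilde\z=(\z[u]+\z[u'])/2$. The additional terms are second differences of the coefficients. By (c) we may choose
\[
\varepsilon=CK^2\big(|\z[u]-\z[u']|_T^2+|u-u'|_T^2\big).
\]
By \eqref{eq:stabz} and lemma~\ref{lem:apriori}, we obtain $\|\tilde\z-\z[u^0]\|_{p,T}\le C|u-u'|_T^2$ for every $p$. To return to the original coordinates, let $\tilde V$ be the potential corresponding to $\tilde Z$, and write
\[
V[u]+V[u']-2V[u^0]=\big(V[u]+V[u']-2\tilde V\big)+2\big(\tilde V-V[u^0]\big).
\]
By (c), these two terms are bounded by $CK^2|Z[u]-Z[u']|^2$ and $C\tilde K^2|\tilde Z-Z[u^0]|$. H\"older's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:wp}]
Given the conductances, \eqref{eq:net} is a finite system with locally Lipschitz coefficients, and the proof of lemma~\ref{lem:apriori} excludes explosion. For later use, the same argument solves uniquely every equation
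\begin{equation}\label{eq:forced}
u=\Y_{A^c}[u]+\upsilon ,
\end{equation}
where $\upsilon$ is a given continuous adapted process with $0\le N_\gamma\upsilon^\gamma\le\#\{j\in A:\pi(j)=\gamma\}$.

For a deterministic input $u$, define $\Phi(u)^\gamma_t=\E y^j_t[u]$ with $\pi(j)=\gamma$. Since $\mu_y\ge-a_d^\gamma y$, we have $\Phi(u)^\gamma_t\ge2c_0$, so $\Phi$ takes its values in $\U$. Since $\mu_y$ is Lipschitz, \eqref{eq:stabX} gives
\begin{equation}\label{eq:volterra}
|\Phi(u)-\Phi(u')|_t\le C\int_0^t|u-u'|_s\,ds\qquad(u,u'\in\U).
\end{equation}
Some iterate of $\Phi$ is therefore a contraction of $\U$, and $\Phi$ has exactly one fixed point.
\end{proof}

We come to the main result. For a set $A$ of $k$ neurons, write $X^{A,N}=(X^{l,N})_{l\in A}$ and $\bar X^A=(\bar X^l)_{l\in A}$. On $k$-tuples of continuous paths in the state spaces we use the norm $\|\mathbf x\|=(\sum_{l\in A}|x^l|_T^2)^{1/2}$. A real function $\Psi$ of such tuples is a \emph{smooth observable} if
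\[
|\Psi(\mathbf x)-\Psi(\mathbf x')|\le\|\mathbf x-\mathbf x'\|,\qquad
\big|\Psi(\mathbf x)+\Psi(\mathbf x')-2\Psi(\tfrac{\mathbf x+\mathbf x'}2)\big|\le\|\mathbf x-\mathbf x'\|^2 .
\]
This holds when the first two Fr\'echet derivatives of $\Psi$ are bounded by one.

\begin{theorem}\label{thm:main}
Under (H1)--(H3), the following estimates hold with constants that depend neither on $N$ and $k$ nor on the conductances $J$.
\begin{itemize}
\item {\bf Convergence.} For every neuron $i$ and every $p\ge2$,
\begin{equation}\label{eq:strong}
\|X^{i,N}-\bar X^i\|_{p,T}+\|u^N-\bar u\|_{p,T}\le\frac C{\sqrt N}.
\end{equation}
\item {\bf Propagation of chaos.} For every set $A$ of $k$ neurons and every smooth observable $\Psi$,
\begin{equation}\label{eq:weak}
|\E\Psi(X^{A,N})-\E\Psi(\bar X^A)|\le\frac{Ck}N .
\end{equation}
\item {\bf Covariances.} For $i\ne l$ and all $1$-Lipschitz functions $\varphi_1,\varphi_2$ of a path,
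\begin{equation}\label{eq:cov}
\big|\Cov\big(\varphi_1(X^{i,N}),\varphi_2(X^{l,N})\big)\big|\le\frac CN .
\end{equation}
\end{itemize}
\end{theorem}

No moment of $J$ is required. In the sign-preserving model, for instance, the mean, the relaxation rate and the volatility of the Cox-Ingersoll-Ross processes may all depend on $N$ in any way. The proof is in appendix~\ref{app:main}.

\section{Strongly coupled networks}\label{sec:strong}

We now let the conductances diverge. Whenever we write $J=\Lambda\hat J$ with $\Lambda\ge1$, the law of $(X^i_0,\hat J^i)$ is fixed, and constants may depend on it but not on $\Lambda$. Some statements use the following further hypotheses.
\begin{itemize}
\item[(H4)] {\bf Constant conductances.} $J^{i\gamma}_t=\Lambda\hat J_{\pi(i)\gamma}$, with constants $\hat J_{\alpha\gamma}\ge0$ such that $\sum_\gamma\hat J_{\alpha\gamma}>0$ for all $\alpha$. In this case we put
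\[
v_\alpha(u)=\frac{\sum_\gamma\hat J_{\alpha\gamma}u^\gamma E_{\alpha\gamma}}{\sum_\gamma\hat J_{\alpha\gamma}u^\gamma}.
\]
\item[(H5)] {\bf Nondegeneracy of population $\alpha$.} There is a population $\gamma$ in which $y_0$ has positive variance, with $\hat J_{\alpha\gamma}>0$ and $E_{\alpha\gamma}\ne v_\alpha(\bar u_0)$.
\end{itemize}
For example, (H5) holds if $\alpha$ receives input from exactly two populations, with different reversal potentials, and the initial synaptic variables have positive variance.

\subsection{The balanced limit}

For $U\in\U$ and $\pi(i)=\alpha$, the potential at which the excitatory and inhibitory currents of order $\Lambda$ cancel is
\[
V^{*,i}_t[U]=\frac{\sum_\gamma\hat J^{i\gamma}_tU^\gamma_tE_{\alpha\gamma}}{\sum_\gamma\hat J^{i\gamma}_tU^\gamma_t},
\]
with the convention $0/0=0$. Let $y^{*,i}[U]$ solve \eqref{eq:gate} for the gate $y$, started at $y_0^i$, with $V$ replaced by $V^{*,i}[U]$. The \emph{balanced equations} are
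\begin{equation}\label{eq:bal}
U^\alpha_t=\E\,y^{*,i}_t[U]\qquad(\pi(i)=\alpha).
\end{equation}

\begin{theorem}\label{thm:bal}
Assume (H1)--(H3). Let $J=\Lambda\hat J$, where $\sum_\gamma\hat J^{i\gamma}_t>0$ almost surely for each $i$ and each $t>0$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:bal} has a unique solution $U\in\U$. As $\min(N,\Lambda)\to\infty$, for every $p\geq 2$ and $t\in(0,T]$,
\[
\|u^N-U\|_{p,T}+\|y^{i,N}-y^{*,i}[U]\|_{p,T}+\|V^{i,N}_t-V^{*,i}_t[U]\|_p\longrightarrow0 .
\]
\item[(ii)] Under (H4), $U$ solves
\begin{equation}\label{eq:ode}
\dot U^\alpha=a_r^\alpha S_\alpha(v_\alpha(U))(1-U^\alpha)-a_d^\alpha U^\alpha,\qquad U_0=\bar u_0 .
\end{equation}
Moreover, for all $N$, all $\Lambda\ge1$, $t\le T$ and $\pi(i)=\alpha$,
\begin{equation}\label{eq:balrate}
\|u^N-U\|_{p,T}\le C\Big(\frac1{\sqrt N}+\frac1\Lambda\Big),\qquad
\|V^{i,N}_t-v_\alpha(U_t)\|_p\le C\Big(\frac1{\sqrt N}+\frac1{\sqrt\Lambda}+e^{-c\Lambda t}\Big).
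\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix any $U\in\U$ and $0<\delta<t$. Write $V=V^i[U]$ and $V^*=V^{*,i}[U]$. The term containing $J$ in \eqref{eq:V} equals $-a_s(V_s-V^*_s)$, where $a_s=\Lambda\sum_\gamma\hat J^{i\gamma}_sU^\gamma_s$. Apply lemma~\ref{lem:shunt} on $[t-\delta,t]$ to $\Delta_s=V_s-V^*_t$, with $b_s=a_s(V^*_s-V^*_t)$. This gives
\begin{equation}\label{eq:local}
|V_t-V^*_t|\le|V_{t-\delta}-V^*_t|\,e^{-\int_{t-\delta}^ta}+\sup_{t-\delta\le s\le t}|V^*_s-V^*_t|+2\sup_{t-\delta\le s\le t}|H_s| ,
\end{equation}
where $H$ is the integral from $t-\delta$ of the other terms of \eqref{eq:V}. By lemma~\ref{lem:apriori}, the last supremum is $O(\sqrt\delta)$ in $L^2$, uniformly in $\Lambda$. Almost surely $a_t>0$ and $V^*$ is continuous at $t$. Letting $\Lambda\to\infty$ and then $\delta\to0$, we find that $V_t\to V^*_t$ in probability. By lemma~\ref{lem:apriori} the convergence holds in every $L^p$.

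The coefficients of the gate $y$ are Lipschitz. The BDG inequality, Gronwall's lemma and dominated convergence therefore give $\|y^i[U]-y^{*,i}[U]\|_{p,T}\to0$. So the map $\Phi=\Phi_\Lambda$ converges at each point of $\U$ to the map $\Phi_\infty$ defined by the right-hand side of \eqref{eq:bal}. The constant in \eqref{eq:volterra} does not depend on $\Lambda$. Hence $\Phi_\infty$ also satisfies \eqref{eq:volterra}, and it has a unique fixed point $U\in\U$. By \eqref{eq:volterra} and Gronwall's lemma,
\[
|\bar u-U|_T\le C|\Phi_\Lambda(U)-U|_T\longrightarrow0 .
\]
Finally, \eqref{eq:strong} and \eqref{eq:stabX} bound both $\|u^N-U\|_{p,T}$ and $\|X^{i,N}-X^i[U]\|_{p,T}$ by $C(N^{-1/2}+|\bar u-U|_T)$. This proves (i).

(ii) Now $V^{*,i}[U]=v_\alpha(U)$ is deterministic and $\mu_y$ is affine in $y$, so \eqref{eq:bal} reduces to \eqref{eq:ode}. The function $\bar u$ is $C^1$ with bounded derivative. Hence $D_t=\bar V^i_t-v_\alpha(\bar u_t)$ satisfies
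\[
dD_t=-a_tD_t\,dt+\varrho_t\,dt+dM_t,\qquad a_t=\Lambda\sum_\gamma\hat J_{\alpha\gamma}\bar u^\gamma_t\ge c\Lambda ,
\]
where $\varrho_t$ and $d\langle M\rangle_t/dt$ are bounded in every $L^p$. As $a$ is deterministic, variation of constants and the BDG inequality give
\begin{equation}\label{eq:D}
\|D_t\|_p\le C(e^{-c\Lambda t}+\Lambda^{-1/2}).
\end{equation}
The martingale parts of $D$ and $\bar y^i$ are orthogonal. So $\phi_t=\E[D_t(1-\bar y^i_t)]$ satisfies $\dot\phi=-a\phi+O(1)$, and $|\phi_t|\le C(e^{-c\Lambda t}+\Lambda^{-1})$.

Expand $S_\alpha$ to second order around $v_\alpha(\bar u_t)$ in the identity
\[
\frac{d\bar u^\alpha_t}{dt}=a_r^\alpha\,\E[S_\alpha(\bar V^i_t)(1-\bar y^i_t)]-a_d^\alpha\bar u^\alpha_t .
\]
We see that $\bar u$ solves \eqref{eq:ode} up to an error $O(|\phi_t|+\E D_t^2)$, whose time integral is $O(1/\Lambda)$. The vector field in \eqref{eq:ode} is Lipschitz on $[c_0,1]^P$, so $|\bar u-U|_T\le C/\Lambda$. Together with \eqref{eq:strong} and \eqref{eq:D}, this proves \eqref{eq:balrate}.
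\end{proof}

The same mechanism shows that the uniform rates in \eqref{eq:strong} and \eqref{eq:cov} cannot be improved.

\begin{proposition}\label{prop:opt}
Assume (H1)--(H5), and let $i\ne l$ belong to population $\alpha$. For every large $N$ there are $\Lambda$ and $t\le T$ such that
\[
\E|V^{i,N}_t-\bar V^i_t|^2\ge\frac cN,\qquad \Cov(V^{i,N}_t,V^{l,N}_t)\ge\frac cN .
\]
\end{proposition}

\begin{proof}
Fix $N$, put $t=\Lambda^{-1/2}$ and let $\Lambda\to\infty$. Note that $\|u^N-u^N_0\|_{2,t}\le C\sqrt t$. On the event $\{\min_\gamma u^{N,\gamma}_0\ge c_0\}$, apply lemma~\ref{lem:shunt} on $[0,t]$ to $V^{i,N}_s-v_\alpha(u^N_0)$, as in \eqref{eq:local}. It shows that $V^{i,N}_t\to v_\alpha(u^N_0)$ in probability on this event. By Hoeffding's inequality the complementary event has probability at most $Ce^{-cN}$.

Put $\Xi=v_\alpha(u^N_0\vee c_0)$, where the maximum is taken componentwise. By lemma~\ref{lem:apriori}, $\limsup_\Lambda\|V^{i,N}_t-\Xi\|_2\le Ce^{-cN}$, and the same holds for $l$. By \eqref{eq:D}, $\bar V^i_t$ tends in $L^2$ to the constant $v_\alpha(\bar u_0)$. It thus suffices to show that $\Var\Xi\ge c/N$ for large $N$. Up to an error $O(1/N)$ in $L^2$,
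\[
\Xi=v_\alpha(\bar u_0)+\nabla v_\alpha(\bar u_0)\cdot(u^N_0-\bar u_0).
\]
The components of $u^N_0$ are independent, and $\partial_\gamma v_\alpha$ is a positive multiple of $\hat J_{\alpha\gamma}(E_{\alpha\gamma}-v_\alpha)$. Hypothesis (H5) gives the bound.
\end{proof}

\subsection{The size of chaos in total variation}

Smooth observables do not see the strength of the coupling, but arbitrary measurable functions of the trajectories do. Let $\mathsf P_A$ and $\bar{\mathsf P}_A$ be the laws of $X^{A,N}$ and $\bar X^A$ on path space. We write $\Ent$ for the relative entropy and $\dtv(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

\begin{theorem}\label{thm:size}
Assume (H1)--(H3), with $\sigma^J_{\alpha\gamma}=0$ and $\sigma_\alpha>0$ for all $\alpha,\gamma$. Let $A$ be a set of $k$ neurons.
\begin{enumerate}
\item[(i)] If $\Lambda\ge1$ and $\|J^{i\gamma}_t\|_6\le\Lambda$ for all $i,\gamma,t$, then
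\[
\Ent(\mathsf P_A\,|\,\bar{\mathsf P}_A)\le C\Big(\frac{k\Lambda^2}N\Big)^2,\qquad \dtv(\mathsf P_A,\bar{\mathsf P}_A)\le C\,\frac{k\Lambda^2}N .
\]
\item[(ii)] Assume (H4) and (H5), and let $A$ be contained in population $\alpha$. There is a constant $C_0$ such that, for $N,\Lambda\ge C_0$ and all $k$,
\[
c\min\Big(1,\frac{k\Lambda^2}N\Big)\le\dtv(\mathsf P_A,\bar{\mathsf P}_A)\le C\min\Big(1,\frac{k\Lambda^2}N\Big).
\]
Moreover $\dtv(\mathsf P_A,\bar{\mathsf P}_A)\to1$ whenever $N\to\infty$ and $k\Lambda^2/N\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in appendix~\ref{app:size}. Part (i) includes the sign-preserving model. White noise in the conductances is excluded here because it makes the quadratic variation of $V^{i,N}$ depend on the random input $u^N$, so that Girsanov's theorem no longer applies.

\section{Discussion and conclusion}\label{sec:disc}

For chemical synapses, the normalization $1/N$ of the conductances is not needed for the propagation of chaos. A neuron responds to relative changes of its synaptic conductance, and these are of order $N^{-1/2}$ whatever the size of the conductance. This is why theorem~\ref{thm:main} holds with the same constants in the weakly coupled regime, in the balanced regime and beyond.

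The strength of the coupling does matter in total variation. In the setting of theorem~\ref{thm:size}(ii), the mean-field description of $k$ trajectories is asymptotically exact if and only if $k\Lambda^2/N\to0$. For a fixed number of neurons, the critical strength of one synapse is therefore $\Lambda/N\asymp1/\sqrt N$, which is the balanced scaling. Well above it, a recording of a single neuron distinguishes the finite network from its mean-field description with probability tending to one, although covariances between neurons remain $O(1/N)$.

Our results have several limits. The network is fully connected, there are no gap junctions, and the constants depend on the horizon $T$. We ask for more integrability of the initial states than the second moment used in \cite{BFFT}, and (H1) excludes unbounded gating rates. The intrinsic conductances and the white noise intensities stay fixed as $J$ grows. For this reason the intrinsic currents, and with them the action potentials, disappear from the limit \eqref{eq:bal}. It would be interesting to know what remains of theorem~\ref{thm:main} when these parameters grow together with the synaptic conductances.

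\appendix

\section{Proof of theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: two preliminary estimates.}
The martingale part $M^\gamma$ of $u^{N,\gamma}$ is an average of $N_\gamma$ orthogonal martingales with bounded integrands, so $d\langle M^\gamma\rangle_t\le CN^{-1}dt$. Since $\mu_y\ge-a_d^\gamma y$,
\[
e^{a_d^\gamma t}u^{N,\gamma}_t\ge u^{N,\gamma}_0+\int_0^te^{a_d^\gamma s}\,dM^\gamma_s .
\]
The right-hand side differs from $\bar u^\gamma_0$ by $O(N^{-1/2})$ in every norm $\|\cdot\|_{p,T}$. On $\B(u^N)$, the left-hand side is less than $\bar u^\gamma_0/2$ for some $t$ and $\gamma$. By Markov's inequality,
\begin{equation}\label{eq:bad}
\PP(\B(u^N))\le CN^{-r}\qquad\text{for every }r\ge1 .
\end{equation}

Next, for any set $A$, split $\Y_A[\bar u]-\E\Y_A[\bar u]$ into its initial value, its drift and its martingale part. The first two involve sums of independent bounded centred variables. The Marcinkiewicz-Zygmund and BDG inequalities give
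\begin{equation}\label{eq:lln}
\|\Y_A[\bar u]-\E\Y_A[\bar u]\|_{p,T}\le C\sqrt{|A|}/N .
\end{equation}

\paragraph{Step 2: stability of the whole network.}
Estimate \eqref{eq:stabX} loses integrability, so it cannot be used in Gronwall's lemma for random inputs. We use \eqref{eq:stabz} instead and average its random factor over the neurons.

\begin{lemma}\label{lem:loop}
Let $u$ be $u^N$ or $\bar u$, let $u'$ be any input, and let $\mathcal I$ be any set of neurons. Then
\[
\|u-u'\|_{p,T}\le C\big\|(u-\Y_{\mathcal I}[u])-(u'-\Y_{\mathcal I}[u'])\big\|_{p,T}+\frac CN .
\]
\end{lemma}

\begin{proof}
The coefficients of the gate $y$ are Lipschitz in $\z$, and they involve neither $J$ nor the input. By the BDG inequality,
\[
\E|y^j[u]-y^j[u']|_t^p\le C\int_0^t\E|\z^j[u]-\z^j[u']|_s^p\,ds .
\]
Let $\bar K=N^{-1}\sum_{j\in\mathcal I}(1+|X^j[u]|_T+|X^j[u']|_T)^{3p}$. Jensen's inequality and \eqref{eq:stabz} give
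\[
\E|\Y_{\mathcal I}[u]-\Y_{\mathcal I}[u']|_t^p\le C\int_0^t\E\big[\bar K\big(|u-u'|_s^p+\one_{\B(u)}\big)\big]\,ds .
\]
By lemma~\ref{lem:apriori} and \eqref{eq:bad}, $\|\bar K\|_2\le C$, and for a suitable constant $C'$ the event $\{\bar K>C'\}\cup\B(u)$ has probability at most $CN^{-2p}$. Since inputs are bounded, this event contributes at most $CN^{-p}$, by the Cauchy-Schwarz inequality. Therefore
\[
\E|\Y_{\mathcal I}[u]-\Y_{\mathcal I}[u']|_t^p\le C\int_0^t\E|u-u'|_s^p\,ds+CN^{-p}.
\]
The triangle inequality and Gronwall's lemma conclude the proof.
\end{proof}

Take $u=u^N$, $u'=\bar u$ and $\mathcal I=\{1,\dots,N\}$. By \eqref{eq:lln} we get $\|u^N-\bar u\|_{p,T}\le CN^{-1/2}$ for every $p$. With \eqref{eq:stabX}, this proves \eqref{eq:strong}.

\paragraph{Step 3: the cavity input.}
Let $\omega^j$ denote the data of neuron $j$, namely its initial state, its conductances and its Brownian motions. For a set $A$ of $k\ge1$ neurons, let $u^A$ solve
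\[
u^A=\Y_{A^c}[u^A]+\E\Y_A[\bar u],
\]
which is of the form \eqref{eq:forced}. The input $u^A$ is a function of $(\omega^j)_{j\notin A}$ only. By \eqref{eq:strong} and \eqref{eq:lln},
\begin{equation}\label{eq:YA}
\|\Y_A[u^N]-\E\Y_A[\bar u]\|_{p,T}\le C\Big(\frac k{N^{3/2}}+\frac{\sqrt k}N\Big)\le C\frac{\sqrt k}N .
\end{equation}
Put $u^\circ=u^A\vee c_0$, a random element of $\U$. Lemma~\ref{lem:loop} with $\mathcal I=A^c$, together with \eqref{eq:bad} and \eqref{eq:strong}, gives
\begin{equation}\label{eq:cavity}
\|u^N-u^A\|_{p,T}+\|u^N-u^\circ\|_{p,T}\le C\frac{\sqrt k}N,\qquad
\|u^A-\bar u\|_{p,T}+\|u^\circ-\bar u\|_{p,T}\le\frac C{\sqrt N}.
\end{equation}
By \eqref{eq:stabX} and \eqref{eq:bad},
\begin{equation}\label{eq:cavityX}
\|X^{l,N}-X^l[u^\circ]\|_{2,T}\le C\sqrt k/N\qquad(l\in A).
\end{equation}
Conditionally on $(\omega^j)_{j\notin A}$, the processes $X^l[u^\circ]$, $l\in A$, are independent. Their conditional laws are those of $X^l[v]$ for the deterministic input $v=u^\circ$.

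\paragraph{Step 4: covariances.}
Take $A=\{i,l\}$. By \eqref{eq:cavityX} and lemma~\ref{lem:apriori}, replacing $X^{i,N},X^{l,N}$ by $X^i[u^\circ],X^l[u^\circ]$ changes the covariance by $O(1/N)$. After this replacement the covariance equals $\Cov(\psi_1(u^\circ),\psi_2(u^\circ))$, where $\psi_1(v)=\E\varphi_1(X^i[v])$ and $\psi_2(v)=\E\varphi_2(X^l[v])$. By \eqref{eq:stabX} these functions are $C$-Lipschitz on $\U$. Their covariance is thus at most $C\,\E|u^\circ-\bar u|_T^2\le C/N$ in absolute value. This proves \eqref{eq:cov}.

\paragraph{Step 5: smooth observables.}
Let $\Psi$ be a smooth observable that depends only on the paths up to time $t\le T$. For $v\in\U$ put $\psi(v)=\E\Psi((X^l[v])_{l\in A})$. By \eqref{eq:cavityX},
\begin{equation}\label{eq:w1}
|\E\Psi(X^{A,N})-\E\psi(u^\circ)|\le Ck/N .
\end{equation}
The definition of a smooth observable implies
\[
|\Psi(\mathbf x)+\Psi(\mathbf x')-2\Psi(\mathbf x^0)|\le\|\mathbf x-\mathbf x'\|^2+\|\mathbf x+\mathbf x'-2\mathbf x^0\| .
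\]
Hence lemma~\ref{lem:one} gives, for $v,v'\in\U$,
\begin{equation}\label{eq:psi}
|\psi(v)-\psi(v')|\le C\sqrt k\,|v-v'|_t,\qquad
\big|\psi(v)+\psi(v')-2\psi(\tfrac{v+v'}2)\big|\le Ck\,|v-v'|_T^2 .
\end{equation}

Let $v^0=\E u^\circ\in\U$, and define
\[
\mathcal L_n(v)=2^n\big[\psi(v^0+2^{-n}(v-v^0))-\psi(v^0)\big].
\]
The second inequality in \eqref{eq:psi} gives $|\mathcal L_n(v)-\mathcal L_{n+1}(v)|\le Ck2^{-n}|v-v^0|_T^2$. So $\mathcal L_n$ converges to a function $\mathcal L$ on $\U$, with
\[
|\psi(v)-\psi(v^0)-\mathcal L(v)|\le Ck|v-v^0|_T^2 .
\]
By \eqref{eq:psi} again, $\mathcal L$ is Lipschitz and $\mathcal L(v)+\mathcal L(v')=2\mathcal L(\frac{v+v'}2)$. It is thus continuous and affine on the closed convex set $\U$, and $\E\mathcal L(u^\circ)=\mathcal L(v^0)=0$. By \eqref{eq:cavity},
\begin{equation}\label{eq:w2}
|\E\psi(u^\circ)-\psi(v^0)|\le Ck\,\E|u^\circ-v^0|_T^2\le Ck/N .
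\end{equation}
Also $|v^0-\E u^N|_T\le C\sqrt k/N$ and $\psi(\bar u)=\E\Psi(\bar X^A)$. Combining these facts with \eqref{eq:w1}--\eqref{eq:w2}, we obtain
\begin{equation}\label{eq:w3}
|\E\Psi(X^{A,N})-\E\Psi(\bar X^A)|\le\frac{Ck}N+C\sqrt k\,|\E u^N-\bar u|_t .
\end{equation}

It remains to bound the bias $\E u^N-\bar u$. It vanishes at time $0$, and for $\pi(j)=\gamma$,
\[
\frac d{dt}\big(\E u^{N,\gamma}_t-\bar u^\gamma_t\big)=\E\mu_y(V^{j,N}_t,y^{j,N}_t)-\E\mu_y(\bar V^j_t,\bar y^j_t).
\]
By (H1), a fixed multiple of $\mu_y(V_t,y_t)$ is a smooth observable of one neuron. Estimate \eqref{eq:w3} with $k=1$ and Gronwall's lemma give
\begin{equation}\label{eq:bias}
|\E u^N-\bar u|_T\le C/N .
\end{equation}
Inserting this in \eqref{eq:w3} proves \eqref{eq:weak}. \qed

\section{Proof of theorem~\ref{thm:size}}\label{app:size}

Put $\kappa=k\Lambda^2/N$ and $\xi=u^N-\bar u$. For a neuron $l$ of population $\alpha$ with potential $V^l$, define
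\[
G^l_t=\sigma_\alpha^{-1}\big(J^{l\gamma}_t(E_{\alpha\gamma}-V^l_t)\big)_{1\le\gamma\le P}.
\]
Equation \eqref{eq:V} then reads $dV^l=F_\alpha\,dt+\sigma_\alpha(G^l\cdot u\,dt+dW^l)$. By \eqref{eq:cavity} and \eqref{eq:bias},
\begin{equation}\label{eq:xi}
\|\xi-(u^A-\E u^A)\|_{p,T}\le C\sqrt k/N .
\end{equation}

\subsection{The upper bound}

\paragraph{Step 1: a reference measure.}
Under a probability $\QQ$, take independent data $\tilde\omega^l$ for $l\in A$, and two independent sets of data $\omega^j,\omega'^j$ for each $j\notin A$. For $l\in A$, let $X^l$ be the neuron built from $\tilde\omega^l$ with input $\bar u$, and let $\tilde W^l$ be its voltage Brownian motion. Let $(\G_t)$ be the augmented filtration generated by the data $\tilde\omega^l$, $l\in A$. Put $\upsilon^\gamma=N_\gamma^{-1}\sum_{l\in A,\,\pi(l)=\gamma}y^l$, and solve the two equations
\[
u=\Y_{A^c}[u]+\upsilon,\qquad u'=\Y'_{A^c}[u']+\upsilon ,
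\]
where $\Y$ is built from the $\omega^j$ and $\Y'$ from the $\omega'^j$. Define
\[
\theta^l=G^l\cdot(u-\bar u),\qquad
L_t=\exp\Big(\sum_{l\in A}\int_0^t\theta^l_s\,d\tilde W^l_s-\frac12\sum_{l\in A}\int_0^t(\theta^l_s)^2ds\Big),\qquad L=L_T .
\]
Define $\theta'^l$ and $L'$ in the same way from $u'$.

We have $\E_\QQ L=1$. Indeed, let $\tau_n$ be the first time at which $\sum_l\int_0^t(\theta^l_s)^2ds$ reaches $n$. Under the probability $L_{\tau_n\wedge T}\,\QQ$, the neurons of $A$ receive the input $u$ before $\tau_n$ and $\bar u$ afterwards, and the law of $J$ is unchanged. The moment bound of lemma~\ref{lem:apriori} does not use continuity of the input, so it applies. By Markov's inequality the event $\{\tau_n\le T\}$ has probability at most $Ck\Lambda^2/n$ under this measure. Hence $\E_\QQ L\ge1-Ck\Lambda^2/n$ for every $n$.

Set $\PP=L\,\QQ$. By Girsanov's theorem, the processes $W^l=\tilde W^l-\int\theta^l\,ds$ and all the other driving noises are independent Brownian motions under $\PP$. So under $\PP$ the neurons $X^l$, $l\in A$, and $X^j[u]$, $j\notin A$, form the network \eqref{eq:net}, with $u=u^N$ and $\upsilon=\Y_A[u^N]$. Since $L$ does not involve the copies $\omega'^j$, they remain independent of all the other data. From now on, expectations and norms refer to $\PP$ unless indicated otherwise.

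Apply lemma~\ref{lem:loop} to the copies, with the inputs $\bar u$ and $u'$ and with $\mathcal I=A^c$. The process on its right-hand side is
\[
\big(\E\Y'_{A^c}[\bar u]-\Y'_{A^c}[\bar u]\big)+\big(\E\Y_A[\bar u]-\Y_A[u^N]\big).
\]
By \eqref{eq:lln} and \eqref{eq:YA}, $\|u'-\bar u\|_{p,T}\le CN^{-1/2}$. With \eqref{eq:strong} this gives
\begin{equation}\label{eq:uu}
\|u'-u\|_{p,T}\le CN^{-1/2}.
\end{equation}

\paragraph{Step 2: what the neurons of $A$ reveal about the input.}
Fix $t$. Let $u'^A$ be the cavity input built from the copies, and put
\[
D=u^A_t-u'^A_t,\qquad \Gamma=\frac{L-L'}{L+L'} .
\]
Exchanging $\omega^j$ and $\omega'^j$ for all $j\notin A$ preserves $\QQ$ and leaves $\G_T$-measurable variables unchanged. It exchanges $L$ and $L'$, and it changes the signs of $D$ and $\Gamma$. For every bounded $\G_T$-measurable variable $Y$, it follows that
\[
\E[DY]=\tfrac12\E_\QQ[DY(L-L')]=\tfrac12\E_\QQ[DY\Gamma(L+L')]=\E[DY\Gamma].
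\]
Under $\PP$, the input $u'^A$ is independent of $\G_T$ and has the law of $u^A$. Therefore
\begin{equation}\label{eq:swap}
\E[u^A_t\,|\,\G_T]-\E u^A_t=\E[D\,|\,\G_T]=\E[D\Gamma\,|\,\G_T].
\end{equation}

We have $\log(L'/L)=M_T-\frac12\langle M\rangle_T$, where $M=\sum_{l\in A}\int G^l\cdot(u'-u)\,dW^l$. Since $|\Gamma|=|\tanh(\frac12\log(L'/L))|$,
\[
|\Gamma|\le|M_T|+\min(1,\langle M\rangle_T)\le|M_T|+\langle M\rangle_T^{1/2}.
\]
H\"older's inequality with exponents $6,60,60$, lemma~\ref{lem:apriori} and \eqref{eq:uu} give $\|G^l_s\cdot(u'_s-u_s)\|_5\le C\Lambda N^{-1/2}$. By the BDG and Minkowski inequalities, $\|\Gamma\|_5\le C\sqrt\kappa$. By \eqref{eq:cavity}, $\|D\|_{20}\le CN^{-1/2}$. Hence $\|D\Gamma\|_4\le C\sqrt k\,\Lambda/N$. Combining this with \eqref{eq:swap} and \eqref{eq:xi}, and conditioning further on $\G_t$, we get
\begin{equation}\label{eq:filter}
\big\|\E[\xi_t\,|\,\G_t]\big\|_4\le C\sqrt k\,\Lambda/N .
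\end{equation}

\paragraph{Step 3: the entropy.}
The process $G^l$ is adapted to $(\G_t)$, so $\hat\theta^l_t=\E[\theta^l_t\,|\,\G_t]$ equals $G^l_t\cdot\E[\xi_t\,|\,\G_t]$. Under $\PP$, the innovation processes $\tilde W^l-\int\hat\theta^l\,ds$ are continuous $(\G_t)$-martingales. By L\'evy's characterization they form, with the other noises of the neurons of $A$, a $(\G_t)$-Brownian motion.

We use the following form of F\"ollmer's inequality \cite[Proposition 1]{Lehec}. If $\beta$ is a Brownian motion in some filtration and $b$ is an adapted drift, then the entropy of the law of $\beta+\int b\,ds$ relative to Wiener measure is at most $\frac12\E\int|b_s|^2ds$. We apply it conditionally on $\G_0$, on which $\PP$ and $\QQ$ agree. The tuple $(X^l)_{l\in A}$ is $\G_T$-measurable, with law $\mathsf P_A$ under $\PP$ and $\bar{\mathsf P}_A$ under $\QQ$. Thus
\[
\Ent(\mathsf P_A\,|\,\bar{\mathsf P}_A)\le\frac12\sum_{l\in A}\int_0^T\|G^l_t\|_4^2\,\big\|\E[\xi_t\,|\,\G_t]\big\|_4^2\,dt\le Ck\Lambda^2\cdot\frac{k\Lambda^2}{N^2}=C\kappa^2 ,
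\]
by \eqref{eq:filter} and the bound $\|G^l_t\|_4\le C\Lambda$. Pinsker's inequality completes the proof of (i). The upper bound in (ii) follows on replacing $\Lambda$ by $\Lambda\max(1,\max\hat J_{\alpha\gamma})$.

\subsection{The lower bound}

We return to the original probability space and assume (H4) and (H5). Let $0<\tau\le\min(1,T)$, and consider the statistic
\[
\mathcal T=\frac1{\sigma_\alpha\sqrt{k\tau}}\sum_{l\in A}\Big[V^l_\tau-V^l_0-\int_0^\tau\big(F_\alpha(t,V^l_t,q^l_t)+\sigma_\alpha G^l_t\cdot\bar u_t\big)\,dt\Big].
\]
Since $J$ is deterministic, $\mathcal T$ is a function of the $k$ trajectories. On $\bar X^A$ it equals the standard Gaussian variable $\beta=(k\tau)^{-1/2}\sum_{l\in A}W^l_\tau$. On $X^{A,N}$ it equals $\beta+\eta$, where
\[
\eta=\frac1{\sqrt{k\tau}}\sum_{l\in A}\int_0^\tau G^l_t\cdot\xi_t\,dt
\]
and $G^l$ is computed along $V^{l,N}$. We need two approximations of $\eta$.

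\paragraph{Step 1: the size of $\eta$.}
Put
\[
\mathbf g=\sigma_\alpha^{-1}\big(\hat J_{\alpha\gamma}(E_{\alpha\gamma}-v_\alpha(\bar u_0))\big)_\gamma,\qquad \zeta=\sqrt N\,\mathbf g\cdot\xi_0 .
\]
The variable $\zeta$ is a sum of $N$ independent centred terms of size $O(N^{-1/2})$. It is independent of $\beta$, it satisfies $\|\zeta\|_p\le C$, and $\E\zeta^2\ge c$ by (H5). By \eqref{eq:balrate},
\[
\|\Lambda^{-1}G^l_t-\mathbf g\|_p\le C\big(N^{-1/2}+\Lambda^{-1/2}+e^{-c\Lambda t}+t\big).
\]
The drift of $\xi$ is $O(N^{-1/2})$ in every $L^p$, by \eqref{eq:strong} and the independence of the $\bar X^j$. Its martingale part has bracket at most $Ct/N$. Hence $\|\xi_t-\xi_0\|_p\le C\sqrt{t/N}$. Integrating these bounds over $[0,\tau]$, we find
\begin{equation}\label{eq:eta1}
\Big\|\frac\eta{\sqrt{\tau\kappa}}-\zeta\Big\|_p\le C\epsilon,\qquad
\epsilon=\sqrt\tau+\frac1{\Lambda\tau}+\frac1{\sqrt\Lambda}+\frac1{\sqrt N}.
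\end{equation}

\paragraph{Step 2: the conditional mean of $\eta$.}
Let $\bar G^l$ be $G^l$ computed along $\bar V^l$, and put
\[
\eta^\circ=\frac1{\sqrt{k\tau}}\sum_{l\in A}\int_0^\tau\bar G^l_t\cdot(u^A_t-\E u^A_t)\,dt .
\]
Both $\beta$ and the $\bar G^l$ are functions of $(\omega^l)_{l\in A}$, and $u^A$ is independent of these data. So $\E[\eta^\circ\,|\,\beta]=0$. By \eqref{eq:strong}, $\|G^l_t-\bar G^l_t\|_4\le C\Lambda N^{-1/2}$ and $\|\xi_t\|_4\le CN^{-1/2}$. With \eqref{eq:xi} this gives
\begin{equation}\label{eq:eta2}
\|\eta-\eta^\circ\|_2\le C\sqrt{k\tau}\,\Lambda\,\frac{\sqrt k}N=C\frac{\sqrt\tau\,\kappa}\Lambda\le C\epsilon\,\tau\kappa .
\end{equation}

\paragraph{Step 3: conclusion.}
Let $\nu=\min(1,\kappa^{-1/2})$ and suppose $\epsilon\le1$. Testing the two laws against $\cos(\nu\mathcal T)$ and using Taylor's formula, we get
\begin{align*}
2\dtv(\mathsf P_A,\bar{\mathsf P}_A)&\ge\E\cos(\nu\beta)-\E\cos(\nu\beta+\nu\eta)\\
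&\ge\nu\,\E[\eta\sin(\nu\beta)]+\frac{\nu^2}2\E[\eta^2\cos(\nu\beta)]-\frac{\nu^3}6\E|\eta|^3 .
\end{align*}
We estimate the three terms in turn. In the first, $\eta$ may be replaced by $\eta-\eta^\circ$. Since $\|\sin(\nu\beta)\|_2\le\nu$, estimate \eqref{eq:eta2} bounds its absolute value by $C\epsilon\nu^2\tau\kappa$. By \eqref{eq:eta1} and the independence of $\zeta$ and $\beta$, the second term is at least $\frac12\nu^2\tau\kappa(e^{-1/2}\E\zeta^2-C\epsilon)$. The third is at most $C(\nu^2\tau\kappa)^{3/2}\le C\epsilon\nu^2\tau\kappa$ in absolute value, because $\nu^2\kappa\le1$. Altogether,
\[
2\dtv(\mathsf P_A,\bar{\mathsf P}_A)\ge\tau\min(1,\kappa)\,(c-C\epsilon),
\]
with constants that do not depend on $\tau$. We fix $\tau$ small, and then $C_0$ large, so that $\epsilon\le1$ and $C\epsilon\le c/2$ for $N,\Lambda\ge C_0$. This proves the lower bound in (ii).

Finally, let $N\to\infty$ and $\kappa\to\infty$, and choose $\tau=\kappa^{-1/4}$. Since $k\le N$ we have $\Lambda\ge\sqrt\kappa$, so $\epsilon\to0$, while $\tau\kappa\to\infty$. By Lindeberg's theorem, $\zeta/\|\zeta\|_2$ converges in law to a standard Gaussian variable. It follows from \eqref{eq:eta1} that $|\beta+\eta|$ exceeds $(\tau\kappa)^{1/4}$ with probability tending to one. The probability that $|\beta|$ exceeds this level tends to zero. Hence $\dtv(\mathsf P_A,\bar{\mathsf P}_A)\to1$. \qed

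\end{document}
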